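\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Data-Driven LMI Conditions for
Dissipativity-Based Decentralized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakano et al.\ characterized by a linear matrix inequality the
state-feedback gains that make all discrete-time linear systems
consistent with noisy data dissipative with a common positive definite
quadratic storage function. Their theorem assumes a quadratic noise
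bound, an inertia condition on the supply rate and a positive eigenvalue
of a data matrix. We give a short proof of the full theorem from first
principles. A single step, in which one vector is exchanged into a
subspace, does the work of both the dualization lemma and the structure
theory of quadratic matrix inequalities. No pseudoinverse or generalized
Schur complement appears, and the kernel condition on the noise model is
not needed. The same step proves their condition on an unknown
interconnection, under their invertibility assumption. An example shows
that the common storage function cannot be dispensed with.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} networks of dynamical systems are usually
controlled one subsystem at a time. Dissipativity
theory~\cite{willems,arcak} supports this practice: each subsystem is
summarized by a supply rate, and the network is analyzed through these
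summaries.

When a subsystem is known only through noisy measurements, dissipativity
has to be enforced for every model that explains them. Under a quadratic
noise bound, these models are the solutions of a quadratic matrix
inequality (QMI). Matrix S-lemmas~\cite{mesbahi,qmi} convert such robust
requirements into linear matrix inequalities (LMIs). Together with a
dualization lemma, they have been used to verify
dissipativity~\cite{analysis} and to enforce it by state
feedback~\cite{nguyen}. Recent work on output feedback~\cite{kristovic}
and on other noise models~\cite{huang} also builds on matrix S-lemmas.

Nakano et al.~\cite{nakano} brought this approach to interconnected
systems. Their Theorem~1 is an exact LMI condition for local controller
design when all system matrices are unknown, and their Theorem~2 is an
exact LMI test of a quadratic constraint on the unknown interconnection.
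The proofs quote the matrix S-lemma of~\cite{qmi} and the dualization
results of~\cite{analysis,qmi}. They also need the data matrices to lie
in a class defined through pseudoinverses and a kernel inclusion, a fact
whose verification is left to the reader.

In this paper, we show that little of this machinery is required. The
idea is to start from the system that generated the data, which is
consistent with them for free, and to modify its graph in one direction.
The contributions are the following:
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{nakano}, keeping
its inertia and positive eigenvalue assumptions and weakening its noise
assumption. The only tools are the spectral theorem, dimension counting
and the intermediate value theorem;
\item We obtain \cite[Theorem~2]{nakano}, for an invertible data matrix
as assumed there, from the same lemmas;
\item We show by an example that the first theorem fails if the storage
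function may depend on the system.
\end{itemize}

Section~\ref{sec:prelim} proves two lemmas on quadratic forms, and
Section~\ref{sec:problem} describes the setting. Section~\ref{sec:main}
proves the two theorems and compares the argument with earlier ones.
Section~\ref{sec:example} contains the example, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Sym^k$ for the real symmetric $k\times k$ matrices, $(a,b)$
for stacked column vectors, and $\cU^\perp$ for the Euclidean orthogonal
complement of a subspace $\cU$. For $Q\in\Sym^k$ we put
$Q[z]:=z^\top Qz$, and ``$Q\ge0$ on $\cU$'' means that $Q[z]\ge0$ for all
$z\in\cU$. The graph of $Z\in\R^{r\times q}$ is
$\cG(Z):=\{(a,Za):a\in\R^q\}$. For $Q\in\Sym^{q+r}$, the lower right
$r\times r$ block is $Q_{22}$, and the solution set of the associated QMI
is
\[
\cZ(Q):=\{Z\in\R^{r\times q}: Q\ge0\text{ on }\cG(Z)\}.
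\]

\subsection{Quadratic forms}
The two parts of the first lemma come from one construction.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $Q\in\Sym^{q+r}$.
\begin{enumerate}
\item[(a)] Let $Q$ have $q$ positive and $r$ negative eigenvalues, and
let $\dim\cU=q$. Then $Q\ge0$ on $\cU$ if and only if $Q^{-1}\le0$ on
$\cU^\perp$.
\item[(b)] Let $Q_{22}\le0$ and $\cZ(Q)\ne\emptyset$. Then every $z$ with
$Q[z]>0$ lies in $\cG(Z)$ for some $Z\in\cZ(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $Q\ge0$ on a subspace $\cU$ of dimension $q$ and that
$Q[z]>0$. Put
\[
\cV:=\{u\in\cU: z^\top Qu=0\},\qquad \cW:=\cV+\R z .
\]
Since $z\notin\cV$, we have $\dim\cW=\dim\cV+1\ge q$. Moreover, $Q\ge0$
on $\cW$, because
\begin{equation}\label{eq:exchange}
Q[u+tz]=Q[u]+t^2Q[z],\qquad u\in\cV,\ t\in\R .
\end{equation}

(a) Let $Q\ge0$ on $\cU$. If $Q^{-1}[w]>0$ for some $w\in\cU^\perp$, take
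$z=Q^{-1}w$. Then $\cV=\cU$, so $\dim\cW=q+1$. Hence $\cW$ contains a
nonzero vector of the $r$-dimensional span of the eigenvectors with
negative eigenvalues, a contradiction. The converse is the same
implication for $-Q^{-1}$ and $\cU^\perp$.

(b) Take $\cU=\cG(Z_0)$ for any $Z_0\in\cZ(Q)$. If the first $q$
coordinates of $u+tz\in\cW$ vanish, then $Q[u+tz]\le0$, since
$Q_{22}\le0$. Thus $t=0$ by \eqref{eq:exchange}, and $u=0$ because $\cU$
is a graph. The projection of $\cW$ to the first $q$ coordinates is
therefore injective, and it is bijective as $\dim\cW\ge q$. So $\cW$ is
the required graph.
\end{proof}

The second lemma is Yakubovich's S-lemma with a strict constraint
(see~\cite{polik}). We prove it so that no step is delegated.

\begin{lemma}[S-lemma]\label{lem:S}
Let $M,N\in\Sym^k$, where $N$ has a positive eigenvalue. If $M[z]\ge0$
whenever $N[z]>0$, then $M-\alpha N\ge0$ for
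$\alpha:=\inf\{M[a]:N[a]=1\}\in[0,\infty)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:pair}
N[a]+N[b]>0\quad\Longrightarrow\quad M[a]+M[b]\ge0 .
\end{equation}
Neither sum changes when $a,b$ are replaced by $a\cos\theta+b\sin\theta$
and $b\cos\theta-a\sin\theta$. At $\theta=\pi/2$ the two values of $N$
are interchanged, so at some $\theta$ they are equal. Both are then
positive, and both values of $M$ are nonnegative.

Now fix $b$. If $N[b]>0$, then $M[b]\ge\alpha N[b]$ by scaling.
Otherwise, let $N[a]=1$ and $t>-N[b]$. Applying \eqref{eq:pair} to
$\sqrt t\,a$ and $b$ gives $tM[a]+M[b]\ge0$. Taking the infimum over $a$
and letting $t\downarrow-N[b]$ yields $M[b]\ge\alpha N[b]$.
\end{proof}

\begin{prop}\label{prop:inclusion}
Let $M,N\in\Sym^{q+r}$. Assume that $N_{22}\le0$, that
$\cZ(N)\ne\emptyset$ and that $N$ has a positive eigenvalue. Then
$\cZ(N)\subseteq\cZ(M)$ if and only if $M-\alpha N\ge0$ for some
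$\alpha\ge0$.
\end{prop}

\begin{proof}
If the inclusion holds, then $N[z]>0$ implies $M[z]\ge0$ by
Lemma~\ref{lem:exchange}(b), and Lemma~\ref{lem:S} applies. For the
converse, restrict $M\ge\alpha N$ to a graph.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
\subsection{System class}
The setting is that of~\cite{nakano}. Both theorems concern a single
subsystem of the network, so we drop its index. The subsystem is
\begin{equation}\label{eq:system}
\begin{aligned}
x^+&=Ax+B_1u+B_2v+w_1,\\
y&=Cx+D_1u+D_2v+w_2,
\end{aligned}
\end{equation}
with state $x\in\R^n$, next state $x^+$, control input $u\in\R^m$,
interconnection input $v\in\R^p$, output $y\in\R^p$ and noise
$(w_1,w_2)$. We set $q:=n+p$ and $r:=n+m+p$, and identify the subsystem
with
\[
Z:=\begin{bmatrix}A&B_1&B_2\\ C&D_1&D_2\end{bmatrix}^\top
\in\R^{r\times q}.
\]
It is coupled to the network by $v=\Gamma\tilde y+\xi$, where
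$\tilde y\in\R^{\tilde p}$ stacks its own output and those of its
neighbors, and $\xi$ is noise. The matrices $Z$ and $\Gamma$ are unknown.

\subsection{Available data}
\subsubsection*{Local data}
The columns of $X,X^+,U,V,Y$ are $T$ samples of $x,x^+,u,v,y$, and those
of $W$ are the unmeasured samples of $(w_1,w_2)$. The true system
satisfies $\Delta_+=Z^\top\Delta_-+W$, where
\[
\Delta_+:=\begin{bmatrix}X^+\\ Y\end{bmatrix},\qquad
\Delta_-:=\begin{bmatrix}X\\ U\\ V\end{bmatrix}.
\]

\begin{assumption}\label{as:local}
$W^\top\in\cZ(\Phi)$ for a known $\Phi\in\Sym^{q+T}$ with
$\Phi_{22}\le0$.
\end{assumption}

The systems consistent with the data form the set
\[
\Sigma:=\{Z:\Delta_+^\top-\Delta_-^\top Z\in\cZ(\Phi)\},
\]
which contains the true system.

\subsubsection*{Interconnection data}
Likewise, $\tilde T$ samples of $v,\tilde y,\xi$ form matrices with
$\tilde V=\Gamma\tilde Y+\Xi$, of which $\Xi$ is not measured.

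\begin{assumption}\label{as:inter}
$\Xi^\top\in\cZ(\Psi)$ for a known $\Psi\in\Sym^{p+\tilde T}$ with
$\Psi_{22}\le0$.
\end{assumption}

The true interconnection then belongs to
\[
\tilde\Sigma:=\{\Gamma:(\tilde V-\Gamma\tilde Y)^\top\in\cZ(\Psi)\}.
\]

Both assumptions are weaker than their counterparts in~\cite{nakano},
where $\Phi$ and $\Psi$ must belong to the class $\mathbf\Pi$ of
symmetric matrices $N$ with
\begin{equation}\label{eq:Pi}
\begin{gathered}
N_{22}\le0,\qquad N_{11}-N_{12}N_{22}^\dagger N_{21}\ge0,\\
\ker N_{22}\subseteq\ker N_{12}.
\end{gathered}
\end{equation}
Here $\dagger$ denotes the pseudoinverse.

\subsection{Control objective}
We fix a supply rate $S[(v,y)]$, where $S\in\Sym^{2p}$ has $p$ positive
and $p$ negative eigenvalues, and write
\[
S^{-1}=\begin{bmatrix}H&G^\top\\ G&F\end{bmatrix}
\]
in $p\times p$ blocks. Let $P>0$. A gain $K$ makes $Z$ \emph{dissipative
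with storage function $P^{-1}[x]$} if
\begin{equation}\label{eq:diss}
P^{-1}[x^+]-P^{-1}[x]\le S[(v,y)]
\end{equation}
for all $x$ and $v$, where $x^+$ and $y$ are given by \eqref{eq:system}
with $u=Kx$ and zero noise.

\begin{problem}\label{prb}
Find $K\in\R^{m\times n}$ and $P>0$ such that \eqref{eq:diss} holds for
every $Z\in\Sigma$.
\end{problem}

As in the proof in~\cite{nakano} and the definitions
in~\cite{analysis,nguyen}, one storage function serves all of $\Sigma$.
Section~\ref{sec:example} shows that \cite[Theorem~1]{nakano} has to be
read in this way.

\section{Data-Driven LMI Conditions}\label{sec:main}
\subsection{Local controller design}
Define
\[
J:=\begin{bmatrix}I&\Delta_+\\0&-\Delta_-\end{bmatrix}\Phi
\begin{bmatrix}I&\Delta_+\\0&-\Delta_-\end{bmatrix}^\top,\quad
\hat N:=\diag(J,0_{n\times n}),
\]
and, for $P\in\Sym^n$ and $L\in\R^{m\times n}$,
\[
\hat M:=\begin{bmatrix}
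P&0&0&0&0&0\\
0&-F&0&0&G&0\\
0&0&-P&-L^\top&0&0\\
0&0&-L&0&0&L\\
0&G^\top&0&0&-H&0\\
0&0&0&L^\top&0&P
\end{bmatrix}.
\]

\begin{theorem}[cf.\ {\cite[Theorem~1]{nakano}}]\label{thm:local}
Let Assumption~\ref{as:local} hold, let $S$ have $p$ positive and $p$
negative eigenvalues, and let $J$ have a positive eigenvalue. Then
Problem~\ref{prb} is solvable if and only if
\begin{equation}\label{eq:lmi}
\hat M-\alpha\hat N\ge0
\end{equation}
for some $P>0$, $L$ and $\alpha\ge0$. More precisely, given $P>0$ and
$L$, the gain $K=LP^{-1}$ makes every $Z\in\Sigma$ dissipative with
storage function $P^{-1}[x]$ if and only if \eqref{eq:lmi} holds for some
$\alpha\ge0$.
\end{theorem}

\begin{proof}
Every $K$ has the form $LP^{-1}$, so it suffices to prove the last
statement.

First, $J[(a,b)]=\Phi[(a,\Delta_+^\top a-\Delta_-^\top b)]$. Setting
$a=0$ gives $J_{22}\le0$, and setting $b=Za$ gives
$\cZ(J)=\Sigma\ne\emptyset$.

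Next, fix $Z$. The noise-free closed-loop transitions $(x,v,y,x^+)$ form
a subspace $\cU\subset\R^{2q}$ of dimension $q$, and \eqref{eq:diss} says
that
\[
Q:=\diag(P^{-1},S,-P^{-1})\ge0\quad\text{on }\cU .
\]
Split $z\in\R^{q+r}$ into blocks $z_1,\dots,z_5$ of sizes $n,p,n,m,p$,
and put
\[
Rz:=(z_3+K^\top z_4,\ z_5,\ -z_2,\ -z_1),\quad M:=-R^\top Q^{-1}R .
\]
For $z\in\cG(Z)$, every transition satisfies
\[
z_1^\top x^++z_2^\top y=z_3^\top x+z_4^\top Kx+z_5^\top v,
\]
that is, $Rz\in\cU^\perp$. As $R$ is injective on $\cG(Z)$, comparing
dimensions gives $\cU^\perp=R\,\cG(Z)$. Since $Q$ has $q$ eigenvalues of
each sign, Lemma~\ref{lem:exchange}(a) shows that \eqref{eq:diss} is
equivalent to $Z\in\cZ(M)$. By Proposition~\ref{prop:inclusion}, it holds
for all $Z\in\Sigma$ if and only if $M-\alpha J\ge0$ for some
$\alpha\ge0$.

Finally, we have
\begin{align*}
M[z]={}&P[z_1]-P[z_3+K^\top z_4]\\
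&-F[z_2]+2z_2^\top Gz_5-H[z_5],
\end{align*}
and expanding with $L=KP$ gives, for $z_6\in\R^n$,
\[
(\hat M-\alpha\hat N)[(z,z_6)]=(M-\alpha J)[z]+P[z_6+K^\top z_4].
\]
The minimum of the last term over $z_6$ is zero. Hence $M-\alpha J\ge0$
is equivalent to \eqref{eq:lmi}.
\end{proof}

\subsubsection*{Comparison with other proofs}
The outline of dualizing, introducing a multiplier and substituting
$L=KP$ is that of~\cite{nakano}, and earlier of~\cite{nguyen}. The plan
of extending a vector to a solution of the QMI and then applying the
S-lemma is due to \cite[Section~4]{qmi}; see also
\cite[Corollary~3.6]{qmi}. Our proof shortens this route in three places.

First, the extension in~\cite{qmi} is built around the center
$-N_{22}^\dagger N_{21}$ of $\cZ(N)$ and the generalized Schur complement
in \eqref{eq:Pi}. To use it, one has to prove that $J$ inherits all of
\eqref{eq:Pi}, which is stated without proof in~\cite{nakano,nguyen}.
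Lemma~\ref{lem:exchange}(b) starts from an arbitrary element of $\cZ(N)$,
and the true system is one. The center, the factorization of $N$ around
it and the verification of $J\in\mathbf\Pi$ all disappear.

Second, the closed cone $N[z]\ge0$ may contain nonzero vectors $(0,b)$.
These lie on no graph and require a separate argument. We only need the
open cone $N[z]>0$, where Lemma~\ref{lem:exchange}(b) has no exceptional
case.

Third, dualization is no longer a separate result. In~\cite{analysis} it
is derived from two Schur complements of a bordered matrix. Here it is
the case $\cV=\cU$ of the construction that gives the extension.

The other routes that we know do not cover Theorem~\ref{thm:local} as
stated. The perturbation proof in~\cite{mesbahi} also uses the open cone,
but needs a $Z$ for which $J$ is positive definite on $\cG(Z)$. The
approach through Petersen's lemma~\cite{bisoffi} needs data of full row
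rank. The data in Section~\ref{sec:example} satisfy the assumptions of
Theorem~\ref{thm:local} and have neither property. The S-lemma
of~\cite{kaminaga} avoids the class $\mathbf\Pi$, but treats a strict QMI
and puts sign and kernel conditions on $M$.

\subsubsection*{Classical ingredients}
Lemma~\ref{lem:exchange}(a) and its proof by maximality are classical in
the theory of indefinite inner product spaces~\cite{bognar}; in control,
the statement is known as the dualization lemma~\cite{scherer}. The
rotation in Lemma~\ref{lem:S} is the two-vector case of the rank-one
decomposition of Sturm and Zhang~\cite{sturm}, whose use for proving the
S-lemma is described in~\cite{polik}. What we add is the observation that
the maximality argument, applied to the graph of the true system, also
gives the extension.

\subsection{Condition on the interconnection}
Define $\Theta\in\Sym^{p+\tilde p}$ and, when $\Theta$ is invertible,
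$\hat\Theta\in\Sym^{\tilde p+p}$ by
\begin{align*}
\Theta&:=\begin{bmatrix}I&\tilde V\\0&-\tilde Y\end{bmatrix}\Psi
\begin{bmatrix}I&\tilde V\\0&-\tilde Y\end{bmatrix}^\top,\\
\hat\Theta&:=\begin{bmatrix}0&-I_{\tilde p}\\ I_p&0\end{bmatrix}
\Theta^{-1}\begin{bmatrix}0&-I_p\\ I_{\tilde p}&0\end{bmatrix}.
\end{align*}

\begin{theorem}[cf.\ {\cite[Theorem~2]{nakano}}]\label{thm:inter}
Let Assumption~\ref{as:inter} hold, let $\Theta$ be invertible, and let
$\Lambda\in\Sym^{\tilde p+p}$. Then $\tilde\Sigma\subseteq\cZ(\Lambda)$
if and only if $\Lambda-\tau\hat\Theta\ge0$ for some $\tau\ge0$.
\end{theorem}

\begin{proof}
As for $J$, we have $\Theta_{22}\le0$, and $\Gamma\in\tilde\Sigma$ if and
only if $\Theta\ge0$ on $\cG(\Gamma^\top)$. So $\Theta$ is nonpositive on
a subspace of dimension $\tilde p$ and, as $\tilde\Sigma\ne\emptyset$,
nonnegative on one of dimension $p$. Being invertible, it has exactly $p$
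positive and $\tilde p$ negative eigenvalues. Now note that
\begin{align*}
\hat\Theta[(\tilde y,v)]&=-\Theta^{-1}[(-v,\tilde y)],\\
\cG(\Gamma^\top)^\perp&=\{(-\Gamma\tilde y,\tilde y):
\tilde y\in\R^{\tilde p}\}.
\end{align*}
In particular, $\hat\Theta$ has a positive eigenvalue.
Lemma~\ref{lem:exchange}(a), applied to $\Theta$ and $\cG(\Gamma^\top)$,
gives $\tilde\Sigma=\cZ(\hat\Theta)$. Applied to $-\Theta$ and
$\{0\}\times\R^{\tilde p}$, it gives $\hat\Theta_{22}\le0$. The claim
follows from Proposition~\ref{prop:inclusion}.
\end{proof}

\subsubsection*{Choice of $\Lambda$}
In~\cite{nakano}, $\Lambda$ is a particular matrix built from $F$, $G$
and $H$. The passage from $\Gamma\in\cZ(\Lambda)$ to stability of the
network is a model-based argument outside the two theorems, and we do not
reprove it. We note that $G$ enters the global condition in
\cite[Proposition~4]{nakano} with a minus sign and the matrix $\Lambda$
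in \cite[Lemma~1]{nakano} with a plus sign. Theorem~\ref{thm:inter} holds
for every symmetric $\Lambda$ and is unaffected by this discrepancy.

\section{An Example on Storage Functions}\label{sec:example}
In this section, we give data for which one gain makes every consistent
system dissipative, each with its own storage function, although
\eqref{eq:lmi} is infeasible. The proofs above do not depend on it.

Let $n=2$, $m=p=1$, $T=3$, $S=\diag(1,-1)$ and $\Phi=\diag(0,2,0,-I_3)$,
which satisfies \eqref{eq:Pi}. Take $U=Y=0$,
$V=\begin{bmatrix}0&0&1\end{bmatrix}$ and the state sequence $(4,0)$,
$(0,-2)$, $(-2,0)$, $(0,1)$. The noise bound reads
$WW^\top\le\diag(0,2,0)$. Hence $\Sigma$ consists of the systems with
$C=0$, $D_2=0$, arbitrary $B_1$ and $D_1$, and
\begin{gather*}
A=\begin{bmatrix}0&1\\ a&b\end{bmatrix},\qquad
B_2=\begin{bmatrix}0\\ c\end{bmatrix},\\
(2+4a)^2+4b^2+(1+2a-c)^2\le2 .
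\end{gather*}
The choice $(a,b,c)=(-\frac12,0,0)$ generates the data with $W=0$. On the
graph of this system, $J$ restricts to $\diag(0,2,0)$, so $J$ has a
positive eigenvalue.

Every system in $\Sigma$ has $-1<a<0$ and $|b|<1<1-a$, so $A$ is Schur
stable. Let $K=0$, so that $y=0$, and let $E>0$ solve $E-A^\top EA=I$.
Completing the square in $x$ gives $E[Ax+B_2v]-E[x]\le\kappa v^2$ for
some $\kappa>0$. Thus the system is dissipative with storage function
$E[x]/\kappa$.

On the other hand, $\Sigma$ contains the two systems with $B_1=0$,
$D_1=0$ and $(a,b,c)=(-\frac12,\pm\frac1{\sqrt2},0)$, on which feedback
has no effect. Call their state matrices $A_\pm$. By \eqref{eq:diss} with
$v=0$, a common storage function could not increase under $A_+A_-$. This
product has trace $-\frac32$ and determinant $\frac14$, hence the
eigenvalue $-(3+\sqrt5)/4<-1$. So Problem~\ref{prb} has no solution, and
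\eqref{eq:lmi} is infeasible by Theorem~\ref{thm:local}.

\section{Conclusions}\label{sec:conclusions}
We have derived Theorems~1 and~2 of~\cite{nakano} from an exchange of one
vector in a subspace and a rotation of two vectors. About the noise, the
proofs use only that the true samples obey the bound and that the lower
right block of the bound is negative semidefinite. A natural next
question is whether the strict matrix S-lemmas, used for stabilization
and performance, admit an equally short treatment.

\begin{thebibliography}{99}
\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems part I: General theory,''
\emph{Arch. Ration. Mech. Anal.}, vol.~45, no.~5, pp.~321--351, 1972.

\bibitem{arcak}
M.~Arcak, C.~Meissen, and A.~Packard, \emph{Networks of Dissipative
Systems}. Springer, 2016.

\bibitem{mesbahi}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to
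feedback controllers: Nonconservative design via a matrix S-lemma,''
\emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, pp.~162--175, 2022.

\bibitem{qmi}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman,
``Quadratic matrix inequalities with applications to data-based
control,'' \emph{SIAM J. Control Optim.}, vol.~61, no.~4,
pp.~2251--2281, 2023.

\bibitem{analysis}
H.~J. van Waarde, M.~K. Camlibel, P.~Rapisarda, and H.~L. Trentelman,
``Data-driven dissipativity analysis: Application of the matrix
S-lemma,'' \emph{IEEE Control Syst. Mag.}, vol.~42, no.~3, pp.~140--149,
2022.

\bibitem{nguyen}
E.~T. Nguyen and H.~J. van Waarde, ``Synthesis of dissipative systems
using input-state data,'' in \emph{Proc. European Control Conference},
pp.~2959--2964, 2024.

\bibitem{kristovic}
P.~Kristovi\'c, A.~Joki\'c, and M.~Lazar, ``Output-feedback controller
synthesis for dissipativity and $H_2$ performance of autoregressive
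systems from noisy input-output data,'' arXiv:2604.01347, 2026.

\bibitem{huang}
H.~Huang, M.~K. Camlibel, and H.~J. van Waarde, ``A new noise model for
data-driven control: Generalized Frobenius norm bounds,''
arXiv:2606.28557, 2026.

\bibitem{nakano}
T.~Nakano, A.~Aboudonia, J.~Eising, A.~Martinelli, F.~D\"orfler, and
J.~Lygeros, ``Dissipativity-based data-driven decentralized control of
interconnected systems,'' arXiv:2509.14047, 2025.

\bibitem{polik}
I.~P\'olik and T.~Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Rev.},
vol.~49, no.~3, pp.~371--418, 2007.

\bibitem{bisoffi}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via
Petersen's lemma,'' \emph{Automatica}, vol.~145, art.~110537, 2022.

\bibitem{kaminaga}
T.~Kaminaga and H.~Sasahara, ``Data informativity for quadratic
stabilization under data perturbation,'' arXiv:2410.05702, 2024.

\bibitem{bognar}
J.~Bogn\'ar, \emph{Indefinite Inner Product Spaces}. Springer, 1974.

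\bibitem{scherer}
C.~Scherer and S.~Weiland, \emph{Linear Matrix Inequalities in Control}.
Lecture notes, Dutch Institute of Systems and Control.

\bibitem{sturm}
J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic
functions,'' \emph{Math. Oper. Res.}, vol.~28, no.~2, pp.~246--267, 2003.
\end{thebibliography}
\end{document}
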